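\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{On the Convergence of the Iterative\\ Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Parunandi, Sharma, Goyal and Chakravorty state that the iterative linear quadratic regulator (iLQR) converges from any initial guess to a stationary point, and that this point is the global minimum when the dynamics are affine and the cost is quadratic in the control. We prove the first statement, in the sense that the gradient tends to zero, from one telescoping identity and continuity. No quadratic program, Lipschitz constant or remainder estimate is needed. The second statement is false as written, so it cannot be proved at full strength: a system with two states refutes it for arbitrarily small sampling times. We prove it by a short backward induction under one added assumption, that Bellman's $Q$-function is convex in the control. Finally, we show that this assumption is necessary as well as sufficient for systems with a constant input matrix and a surjective drift map.
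\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} iterative linear quadratic regulator \cite{li,tassa} is a standard solver for nonlinear optimal control. It is the open-loop component of the data based method of Wang et al.\ \cite{wang}, who explain its reliability by two theorems. Their Theorem 1 asserts convergence to a stationary point. Their Theorem 2 asserts convergence to the global minimum for control-affine systems. The proof identifies iLQR with Sequential Quadratic Programming (SQP), derives a descent direction, appeals to SQP line search theory, and then imports a Method of Characteristics result from \cite{mohamed}. Along the way, the nonlinear rollout is replaced by its linearization.

In this paper, we replace this chain by two short arguments, one for each theorem, that apply to the actual nonlinear rollout. \emph{The second needs an assumption missing from \cite[Thm.~2]{wang}, because that theorem is false without it.} The assumption is implicit in \cite[Sec.~III]{wang}, where the cost-to-go is treated as smooth and its contribution to the control Hessian is discarded.

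Earlier work falls into two groups, on stationarity and on global optimality.

Stationarity results go back to differential dynamic programming (DDP) \cite{jacobson}, whose convergence with a line search is due to Yakowitz and Rutherford \cite{yakowitz}. The slope formula in Eq.~\ref{slope} below is classical in that literature. Roulet et al.\ \cite{roulet} obtain rates for regularized variants from Lipschitz estimates. Xu and Shames \cite{xu} treat constrained DDP, using uniform bounds on the gains and second order remainder estimates. Abhijeet and Chakravorty \cite{sqp} develop the SQP approach further. Our proof dispenses with such estimates by running the textbook limit point argument for Armijo's rule \cite[Prop.~1.2.1]{bertsekas} directly along the curved rollout. It gives no rate.

On global optimality, Abhijeet et al.\ \cite{convexity} point to convexity of the $Q$-function as the relevant property and observe spurious minima numerically. They attribute these to coarse discretization and maintain the theorem for small sampling times. Our counterexample shows that small sampling times do not suffice. The idea of passing from stationarity to optimality by backward induction appears in the policy gradient analysis of Bhandari and Russo \cite{bhandari}, and \cite{kim} compares the local minima of trajectory optimization with those of dynamic programming. Our induction follows a single trajectory and never differentiates the optimal cost-to-go.

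Section \ref{sec2} fixes the problem and the algorithm. Section \ref{sec3} proves the identity, and Section \ref{sec4} the two theorems, using only calculus and Bellman's equation. Section \ref{sec5} gives the counterexample and the converse. The Appendix treats convergence of the iterates to a single point. The small noise expansion of \cite{wang} is not considered here.

\section{Problem Formulation}\label{sec2}
Fix $x_0\in\mathbb{R}^{n_x}$. For $\bu=(u_0,\dots,u_{T-1})$ with $u_t\in\mathbb{R}^{n_u}$, let $x_{t+1}=f(x_t,u_t)$ and
\begin{equation*}
J(\bu)=\sum_{t=0}^{T-1}\Big(l_t(x_t)+\tfrac12u_t'Ru_t\Big)+c_T(x_T),
\end{equation*}
where $f$ is $C^1$ and $l_t,c_T$ are $C^2$. We call $\bu$ \emph{stationary} if $\nabla J(\bu)=0$. This is the first order necessary condition with the states eliminated. The assumptions of \cite{wang} are as follows.

\noindent\textbf{A1:} $R$ is symmetric positive definite.\\
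\textbf{A2:} The Hessians of $l_t$ and $c_T$ are positive semi-definite.\\
\textbf{A3:} The iterates remain in a compact set.

\noindent The upper bound on the Hessians assumed there is not needed.

\textbf{\textit{Backward Pass.}} Let $A_t,B_t$ be the Jacobians of $f$ in $x$ and $u$ at $(x_t,u_t)$. From $v_T=\nabla c_T(x_T)$ and $V_T=\nabla^2c_T(x_T)$, compute
\begin{align}
q_t&=Ru_t+B_t'v_{t+1},\qquad H_t=R+B_t'V_{t+1}B_t,\label{q}\\
k_t&=-H_t^{-1}q_t,\qquad K_t=-H_t^{-1}B_t'V_{t+1}A_t,\nonumber\\
v_t&=\nabla l_t(x_t)+A_t'v_{t+1}+K_t'q_t,\label{v}\\
V_t&=\nabla^2l_t(x_t)+K_t'RK_t\nonumber\\
&\quad+(A_t+B_tK_t)'V_{t+1}(A_t+B_tK_t).\nonumber
\end{align}
This is Algorithm 3 of \cite{wang} with its terms collected, where $q_t$ and $H_t$ are called $Q_{u_t}$ and $Q_{u_tu_t}$. By \textbf{A1}, \textbf{A2} and induction, $V_t\succeq0$ and $H_t\succeq R\succ0$. Thus all these quantities are well defined and continuous in $\bu$, and so is
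\begin{equation*}
\theta(\bu)=\sum_{t=0}^{T-1}q_t'H_t^{-1}q_t\ \ge0 .
\end{equation*}

\textbf{\textit{Forward Pass.}} For a step $\alpha$, start from $\hat x_0=x_0$ and set
\begin{equation}\label{forward}
\hat u_t=u_t+\alpha k_t+K_t(\hat x_t-x_t),\quad \hat x_{t+1}=f(\hat x_t,\hat u_t).
\end{equation}
Denote the resulting controls by $U(\bu,\alpha)$. Then $U(\bu,0)=\bu$, and by the chain rule $U$ and $\partial_\alpha U$ are continuous in $(\bu,\alpha)$.

\textbf{\textit{Line Search.}} Fix $\sigma,\rho\in(0,1)$. The next iterate is $\bu^{n+1}=U(\bu^n,\alpha_n)$, where $\alpha_n$ is the first of $1,\rho,\rho^2,\dots$ for which
\begin{equation}\label{test}
J(\bu)-J(U(\bu,\alpha))\ge\sigma\,m(\alpha)\,\theta(\bu)
\end{equation}
holds at $\bu=\bu^n$. The predicted decrease in \cite{wang} has $m(\alpha)=\alpha$ in the proof and $m(\alpha)=\alpha-\alpha^2/2$ in the pseudocode. We allow any $m$ with $\alpha/2\le m(\alpha)\le\alpha$ on $[0,1]$.

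As in the analysis of \cite{wang}, the Jacobians are exact and there is no stopping tolerance or regularization. Remark \ref{reg} covers regularization.

\section{A Gradient Identity}\label{sec3}
The following result says that $q_t$ is the gradient of the cost with respect to the feedforward input at time $t$, when the loop is closed by the gains $K_t$.

\begin{lemma}\label{identity}
Assume \textbf{A1} and \textbf{A2}. For any $\delta\bu$, let $\delta x_0=0$ and $\delta x_{t+1}=A_t\delta x_t+B_t\delta u_t$. Then
\begin{equation}\label{grad}
\nabla J(\bu)'\delta\bu=\sum_{t=0}^{T-1}q_t'(\delta u_t-K_t\delta x_t).
\end{equation}
Consequently,
\begin{equation}\label{slope}
\partial_\alpha J(U(\bu,\alpha))\big|_{\alpha=0}=-\theta(\bu),
\end{equation}
and $\bu$ is stationary if and only if $\theta(\bu)=0$.
\end{lemma}
\begin{proof}
Eqs.~\ref{q} and \ref{v} give
\begin{multline*}
\nabla l_t(x_t)'\delta x_t+u_t'R\,\delta u_t+v_{t+1}'\delta x_{t+1}-v_t'\delta x_t\\
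=q_t'(\delta u_t-K_t\delta x_t).
\end{multline*}
Sum over $t$. The terms in $v$ telescope to $\nabla c_T(x_T)'\delta x_T$, so the left side becomes $\nabla J(\bu)'\delta\bu$. This is Eq.~\ref{grad}.

For $\delta\bu=\partial_\alpha U(\bu,0)$, Eq.~\ref{forward} gives $\delta u_t-K_t\delta x_t=k_t$, which yields Eq.~\ref{slope}. Finally, $\nabla J=0$ implies $\theta=0$ by Eq.~\ref{slope}, while $\theta=0$ makes every $q_t$ vanish, so that $\nabla J=0$ by Eq.~\ref{grad}.
\end{proof}

In particular, the line search terminates. If $\theta(\bu)>0$, all small steps pass the test, by Eq.~\ref{slope} and $\sigma<1$. If $\theta(\bu)=0$, every $k_t$ vanishes, so $U(\bu,\alpha)=\bu$ for all $\alpha$ and the test holds with equality. Thus iLQR never leaves a stationary point.

\section{Global Convergence of ILQR}\label{sec4}
\subsection{Convergence to Stationary Points}

\begin{theorem}\label{stationary}
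Under \textbf{A1} and \textbf{A2}, from any initial guess, every limit point of the iterates is stationary. If \textbf{A3} also holds, then $\nabla J(\bu^n)\to0$, and the distance from $\bu^n$ to the set of stationary points tends to zero.
\end{theorem}
\begin{proof}
Let $\bu^*$ be a limit point. The costs $J(\bu^n)$ are nonincreasing, so they converge to $J(\bu^*)$. Suppose that $\theta(\bu^*)>0$. By Eq.~\ref{slope}, the continuous function
\begin{equation*}
(\bu,\alpha)\mapsto\partial_\alpha J(U(\bu,\alpha))+\sigma\theta(\bu)
\end{equation*}
is negative at $(\bu^*,0)$. It is therefore negative on $N\times[0,a]$, for some neighborhood $N$ of $\bu^*$ and some $a\in(0,1]$. Integrating in $\alpha$ shows that Eq.~\ref{test} holds on $N\times[0,a]$. Hence, whenever $\bu^n\in N$, we have $\alpha_n\ge\rho a$ and
\begin{equation*}
J(\bu^n)-J(\bu^{n+1})\ge\tfrac12\sigma\rho a\,\theta(\bu^n).
\end{equation*}
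Along a subsequence tending to $\bu^*$, the left side tends to zero and the right side to a positive number, a contradiction. So $\theta(\bu^*)=0$, and $\bu^*$ is stationary. Under \textbf{A3}, every subsequence has a limit point, which gives the remaining claims.
\end{proof}

\begin{remark}
A vanishing gradient is the conclusion reached in the proof of \cite[Thm.~1]{wang}, and is how that theorem has to be read. Under \textbf{A1}--\textbf{A3} alone, the iterates need not have a single limit. They do have one if the stationary points are isolated or the data are analytic. The Appendix proves both statements.
\end{remark}

\begin{remark}\label{reg}
Lemma \ref{identity} does not use the formulas for $K_t$ and $H_t$. Suppose they are chosen by any rule that keeps $H_t$ symmetric positive definite and $K_t,H_t,H_t^{-1}$ bounded. Then the proof above applies with the triple $(\bu,K,H)$ in place of $\bu$. Under \textbf{A3}, continuity and compactness show that the regularized backward pass of \cite{wang} is such a rule, provided its parameter $\mu$ stays sufficiently small.
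\end{remark}

\subsection{Convergence to the Global Minimum}
Let $\phi_t(x)$ be the infimum of the cost incurred from state $x$ at time $t$. Thus $\phi_T=c_T$ and $\phi_t(x)=\inf_uQ_t(x,u)$, where
\begin{equation*}
Q_t(x,u)=l_t(x)+\tfrac12u'Ru+\phi_{t+1}(f(x,u)).
\end{equation*}
The added assumption is the following.

\noindent\textbf{A4:} For all $t$ and $x$, the function $Q_t(x,\cdot)$ is finite and convex.

\begin{theorem}\label{global}
Under \textbf{A1}--\textbf{A4}, from any initial guess, every limit point of the iterates is a global minimizer, and $J(\bu^n)\to\min J$. If the convexity in \textbf{A4} is strict, the minimizer is unique and the iterates converge to it.
\end{theorem}
\begin{proof}
By Theorem \ref{stationary} and \textbf{A3}, it suffices to show that a stationary point $\bu$ is optimal, and is unique in the strict case. Let $x_t$ be its states. We show by backward induction that the cost of $(u_t,\dots,u_{T-1})$ from $x_t$ equals $\phi_t(x_t)$. This is trivial for $t=T$.

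Assume it for $t+1$. Write $Q=Q_t(x_t,\cdot)$, and let $\psi(w)$ be the cost of $(w,u_{t+1},\dots,u_{T-1})$ from $x_t$. Then $\psi\ge Q$ by definition, $\psi(u_t)=Q(u_t)$ by the induction hypothesis, and $\nabla\psi(u_t)=0$ by stationarity. For any $d$ and any $s>0$, convexity gives
\begin{align*}
Q(u_t+d)-Q(u_t)&\ge\frac{Q(u_t)-Q(u_t-sd)}{s}\\
&\ge\frac{\psi(u_t)-\psi(u_t-sd)}{s}.
\end{align*}
The last quotient tends to zero with $s$. So $u_t$ minimizes $Q$, and $\psi(u_t)=\phi_t(x_t)$, which completes the induction. In the strict case, $x_t$ determines the minimizer $u_t$, so $x_0$ determines $\bu$.
\end{proof}

\begin{remark}\label{euler}
The control-affine model of \cite[Sec.~III]{wang} is $f(x,u)=x+(\bar f(x)+\bar g(x)u)\Delta t$, with $R=\bar R\Delta t$. If $\phi_{t+1}$ is $C^2$, then
\begin{equation*}
\nabla^2_{uu}Q_t=\bar R\,\Delta t+\bar g'\,\nabla^2\phi_{t+1}\,\bar g\,\Delta t^2 .
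\end{equation*}
The second term is dropped in the proof of \cite[Prop.~2]{wang}. Assumption \textbf{A4} asks only that it not outweigh the first. For example, suppose that every $\phi_t$ is $C^2$ with $\nabla^2\phi_t\succeq-\kappa I$, where $\kappa\ge0$, and that $\|\bar g\|\le\gamma$. If $\kappa\gamma^2\Delta t<\lambda_{\min}(\bar R)$, then \textbf{A4} holds strictly, and Theorem \ref{global} gives the entire conclusion of \cite[Thm.~2]{wang}.
\end{remark}

\begin{remark}
Assumption \textbf{A4} does not make $J$ convex. Take $T=2$, $f(x,u)=\sin x+u$, $l_t=0$, $R=1$ and $c_T(x)=x^2/2$. Then $\phi_1(x)=\frac14\sin^2x$, so $\partial_u^2Q_1=2$ and $\partial_u^2Q_0\ge\frac12$. However, $\partial^2_{u_0}J=1+\cos^2x_1-(\sin x_1+u_1)\sin x_1$ is unbounded below.
\end{remark}

\section{Necessity of the Added Assumption}\label{sec5}
Note first that \textbf{A3} is automatic when $l_t$ and $c_T$ are bounded below. Indeed, $J$ then has compact sublevel sets by \textbf{A1}, and the iteration never increases $J$. For the same reason, optimal controls exist from every time and state.

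\subsection{A Counterexample}
Let $T\ge2$, $\Delta t=1/T$, $x_t=(y_t,z_t)$ and $x_0=(0,-32)$. With a scalar control, consider
\begin{gather}
y_{t+1}=y_t+u_t\Delta t,\qquad z_{t+1}=z_t+y_t^3\Delta t,\label{example}\\
J(\bu)=\frac{\Delta t}{2}\sum_{t=0}^{T-1}\big(\|x_t\|^2+u_t^2\big)+\frac12\|x_T\|^2.\nonumber
\end{gather}
The dynamics are affine in the control, the cost is quadratic, and \textbf{A1}--\textbf{A3} hold. These are all the hypotheses of \cite[Thm.~2]{wang}.

\begin{proposition}\label{counter}
For every $T\ge2$, the problem in Eq.~\ref{example} has $\min J\le608$. Yet, for every initial guess in an open neighborhood of $\bu=0$, all iLQR iterates have cost at least $1024$.
\end{proposition}
\begin{proof}
The constant control $u_t=a$ gives $y_t=at/T$ and
\begin{equation*}
z_T=-32+a^3\,\frac{(T-1)^2}{4T^2}.
\end{equation*}
The fraction is at least $1/16$, so $z_T=0$ for some $a\in(0,8]$. Then $|y_t|\le8$ and $|z_t|\le32$, so $J\le\frac12(64+1024+64)+32=608$.

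Next, let $|\bu|^2=\Delta t\sum_tu_t^2$. The Cauchy--Schwarz inequality gives $|y_t|\le|\bu|$. Hence $|z_t+32|\le|\bu|^3$ and $z_t^2\ge1024-64|\bu|^3$. For $|\bu|\le1/256$, it follows that
\begin{equation}\label{well}
J(\bu)\ge1024-64|\bu|^3+\tfrac12|\bu|^2\ge1024+\tfrac14|\bu|^2 .
\end{equation}
Since $J(0)=1024$, zero is a strict local minimizer, and $U(0,\alpha)=0$ for all $\alpha$. By continuity, there is $\delta\in(0,1/256]$ such that $|U(\bu,\alpha)|\le1/256$ whenever $|\bu|<\delta$ and $\alpha\in[0,1]$. Since the cost never increases, Eq.~\ref{well} shows that the iteration maps the open set
\begin{equation*}
\{\bu:\ |\bu|<\delta,\ J(\bu)<1024+\delta^2/4\}
\end{equation*}
into itself. This set contains zero, and $J\ge1024$ on it.
\end{proof}

Thus \cite[Thm.~2]{wang} fails however small $\Delta t$ is, and perturbing the initial guess slightly does not help. The faulty step is the imported claim that the necessary conditions are sufficient for such problems.

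\subsection{A Converse}
Replanning, as proposed in \cite{wang}, calls the solver from arbitrary times and states. For the following class of systems, \textbf{A4} is exactly what guarantees that every such call succeeds.

\begin{proposition}\label{converse}
Assume \textbf{A1} and \textbf{A2}, with $l_t$ and $c_T$ bounded below. Let $f(x,u)=F(x)+Gu$, where $G$ is constant and $F$ maps onto $\mathbb{R}^{n_x}$. Then \textbf{A4} holds if and only if the iLQR costs converge to the optimal cost for every starting time, starting state and initial guess.
\end{proposition}
\begin{proof}
Theorem \ref{global} gives one direction. For the other, iLQR never leaves a stationary point, so every stationary point is optimal, from every time and state.

Fix $t,x,u$ and let $y=f(x,u)$. Choose optimal controls from $y$ at time $t+1$ (an empty sequence if $t=T-1$), and let $\chi(\cdot)$ be their cost as a function of the starting state. Set $w=-R^{-1}G'\nabla\chi(y)$ and choose $\tilde x$ with $F(\tilde x)+Gw=y$. From $\tilde x$ at time $t$, apply $w$ followed by the chosen controls. The gradient of the cost vanishes in the first control by the choice of $w$, and in the others by their optimality. This sequence is therefore optimal, so $w$ minimizes $Q_t(\tilde x,\cdot)$.

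Now $Q_t(x,u+d)-Q_t(\tilde x,w+d)$ is affine in $d$, because the terms $\phi_{t+1}(y+Gd)$ and $\frac12d'Rd$ cancel. Hence $Q_t(x,\cdot)$ has an affine lower bound that is attained at $u$. Since $u$ was arbitrary, $Q_t(x,\cdot)$ is convex.
\end{proof}

\section{Conclusion}
The stationarity theorem for iLQR follows from a telescoping sum and continuity. Global optimality does not follow from control-affine dynamics and a quadratic control cost, even with fine sampling. It does follow from convexity of the $Q$-function in the control, since a convex function is minimal wherever a function with zero gradient touches it from above. For the systems of Proposition \ref{converse}, no weaker assumption gives this guarantee from every time and state.

\appendix
Here we examine when the iterates in Theorem \ref{stationary} have a single limit. None of the proofs above depends on this material.

\subsection{Convergence to a Single Point}
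\begin{proposition}
Under \textbf{A1}--\textbf{A3}, the iterates converge to a single stationary point if either (i) the stationary points are isolated, or (ii) $f$, $l_t$ and $c_T$ are real analytic.
\end{proposition}
\begin{proof}
Write $\theta_n=\theta(\bu^n)$, which tends to zero by Theorem \ref{stationary} and compactness. Along the iterates, $A_t,B_t,K_t,H_t$ and $H_t^{-1}$ are bounded, so $q_t$ and $k_t$ are $O(\sqrt{\theta_n})$. The rollout in Eq.~\ref{forward} is a $C^1$ function of the variables $(x_t,u_t,K_t,\alpha k_t)$, and returns $\bu$ when every $\alpha k_t$ is zero. Together with Eq.~\ref{grad}, this gives
\begin{equation*}
\|\bu^{n+1}-\bu^n\|=O(\alpha_n\sqrt{\theta_n}),\quad \|\nabla J(\bu^n)\|=O(\sqrt{\theta_n}).
\end{equation*}
A bounded sequence whose steps tend to zero has a connected set of limit points, which proves (i).

For (ii), Eq.~\ref{test} now gives a constant $c>0$ such that
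\begin{equation*}
J(\bu^n)-J(\bu^{n+1})\ge c\,\|\nabla J(\bu^n)\|\,\|\bu^{n+1}-\bu^n\|.
\end{equation*}
It also shows that $J(\bu^{n+1})=J(\bu^n)$ implies $\theta_n=0$, and hence $\bu^{n+1}=\bu^n$. By \cite[Thm.~3.2]{absil}, a bounded sequence with these two properties converges when $J$ is real analytic.
\end{proof}

\subsection{Iterates Without a Limit}
The following adapts the classical spiraling ``Mexican hat'' construction, for which see \cite{absil}.

\begin{proposition}
There are $C^\infty$ data and an initial guess for which \textbf{A1}--\textbf{A3} hold and the limit points of the iterates fill a circle.
\end{proposition}
\begin{proof}
Let $(r,\omega)$ be polar coordinates of $u\in\mathbb{R}^2$. For $r>1$, put
\begin{equation*}
s=\frac1{r-1},\qquad\zeta=s-\omega,\qquad h=e^{-s+2\sin\zeta},
\end{equation*}
and put $h=0$ for $r\le1$. Then $h$ is $C^\infty$. Take $T=1$, $l_0=0$, $R=I$, $c_T(x)=x$ and $f(x,u)=h(u)-\frac12\|u\|^2$. Thus \textbf{A1} and \textbf{A2} hold, $J=h$, and $U(u,\alpha)=u-\alpha\nabla h(u)$.

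For $r>1$, the gradient $\nabla h=h\,(2\cos\zeta\,\nabla\zeta-\nabla s)$ is nonzero, because $\nabla s$ and $\nabla\zeta$ are linearly independent. As $s\to\infty$, a step has length $O(s^2e^{-s})=o(1/s)$. It therefore stays in $r>1$, and we follow $\omega$ continuously along it. We have $\nabla s'\nabla\zeta=s^4$, $\|\nabla\zeta\|^2=s^4+r^{-2}$ and $\nabla^2\zeta=O(s^3)$. By Taylor's theorem, a step changes $\zeta$ by
\begin{equation*}
-\alpha hs^4\big(2\cos\zeta-1+o(1)\big),
\end{equation*}
uniformly in $\omega$ and $\alpha\in(0,1]$. This change tends to zero. For large $s$, it is negative near $\zeta=0$ and positive near $\zeta=-\pi/2$. Hence there is $S>0$ such that every step taken from $s\ge S$ preserves $r>1$ and the condition $\zeta\in[-\pi/2,0]$.

Start from $\zeta_0=0$ and $s_0=S+2$. Since $h$ never increases, induction gives $s_n\ge S$ and $\zeta_n\in[-\pi/2,0]$ for all $n$. So \textbf{A3} holds. There is no stationary point in $r>1$, so Theorem \ref{stationary} forces $s_n\to\infty$. Then $\omega_n=s_n-\zeta_n\to\infty$ with increments tending to zero, and every point of the unit circle is a limit point.
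\end{proof}

\end{document}
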